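# Transfer-Calibrated Prediction-Powered Inference with Exponentially Small Harm

Claude

*Autonomous unpublished manuscript*

## Abstract

Vadlamani et al. (2026) proved that jointly tuned, transfer-calibrated prediction-powered inference (PPI) does no harm asymptotically, provided the learned correction converges. We show that negative transfer can be made exponentially small in finite samples, and we determine what this costs. For any $h=o(n)$ and any calibration algorithm, convergent or not, we construct an exactly unbiased estimator from $n$ labels. Its variance exceeds that of classical inference, PPI, and PPI++ at the fitted weight by at most $e^{-h}/n$. When the correction converges, it keeps the limit law of the jointly tuned estimator. In the Gaussian sparse-transfer model, we find the minimax calibration cost, with its exact constant, among all estimators whose relative harm is at most $e^{-h}/n$. The constraint acts by adding $h$ to the model entropy $s\log(p/s)$.

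## 1 Introduction

When labels are expensive, an analyst often holds $n$ gold-standard pairs $(X_i,Y_i)$, $N$ unlabeled points $\tilde X_j$, and a predictor $f_s$ trained in another domain. PPI (Angelopoulos et al., 2023a) estimates $\theta=\mathbb EY$ by
$$
\frac1N\sum_{j=1}^N f_s(\tilde X_j)+\frac1n\sum_{i=1}^n\{Y_i-f_s(X_i)\},
$$
and PPI++ (Angelopoulos et al., 2023b) multiplies $f_s$ by a tuned weight. Vadlamani, Chang, Parthasarathy and Paul (2026) also learn a correction to $f_s$ by cross-fitting, and tune the two weights jointly. Their main result, Theorem 3, shows that if the correction converges, the limiting variance is no larger than that of classical inference, PPI, or PPI++.

This leaves room for harm at a given $n$. Their bound on the variance inflation from estimated weights is of order $n^{-1}+r_n$ in probability, where $r_n$ is the learner's squared error. Even with a fixed predictor, cross-fitted PPI++ has a relative inflation of order $1/n$ when the predictor is useless (Mani et al., 2026). We ask how far the harm can be reduced, and at what price.

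**Core Methodology.** We give the correction only as much weight as the data can certify. If the weight lies between zero and the optimal weight, the variance cannot increase. Harm then requires the certificate to fail, which we make exponentially unlikely. A median of held-out certificates handles general distributions and learners. For Gaussian data, a sharper certificate reuses the labels on which the correction was fitted.

**Key Differentiators.** Theorem 1 strengthens the asymptotic no-harm theorem to *a finite-sample bound with an exponentially small remainder, uniform over all calibration algorithms*. It retains the limit law and gives exact unbiasedness with estimated weights. Theorems 2 and 3 give *the exact price of this protection* in the Gaussian model with an $s$-sparse correction among $p$ features and noise variance $\sigma^2$. If the relative harm is limited to $e^{-h}/n$, the minimax excess over the oracle risk is asymptotic to
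$$
\frac{N\sigma^2}{n(n+N)}\left[\exp\left\{\frac{2(s\log(p/s)+h)}{n}\right\}-1\right].
$$

Cross-fitted PPI is due to Zrnic and Candès (2024). Recent treatments establish its unbiasedness and first-order behavior with fine-tuned or calibrated predictors (Chernozhukov et al., 2026; van der Laan and van der Laan, 2026). We know of no earlier exponentially small harm bound for this problem. Minimax estimation under a risk constraint goes back at least to Bickel (1983) and Brown and Low (1996), and certifying an improvement before adopting it is familiar from Thomas et al. (2015).

Without the constraint, our minimax problem reduces to sparse regression. There Verzelen (2012) found the order of the risk, Guo et al. (2024) found the constant when $s\log(p/s)=o(n)$, and Reeves et al. (2019) identified the recovery threshold behind the exponential. Our contribution is the dependence on $h$.

## 2 Transfer calibration and cyclic rectification

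**Setting.** The gold sample is i.i.d. from $P_t$. The unlabeled sample is independent of it and i.i.d. from the law of $X$. The predictor $f_s$ is fixed. Write
$$
\lambda_0=\frac N{n+N},\qquad c_{n,N}=\frac{N}{n(n+N)},\qquad v(g)=\operatorname{Var}\{Y-g(X)\}.
$$
For a fixed square-integrable $g$, the estimator
$$
\hat\mu(g)=\bar Y+\lambda_0\Big\{\frac1N\sum_j g(\tilde X_j)-\frac1n\sum_i g(X_i)\Big\}
$$
is unbiased, with variance
$$
R(g)=\frac{\operatorname{Var}(Y-\lambda_0g)}n+\frac{\lambda_0^2\operatorname{Var}(g)}N=\frac{\operatorname{Var}(Y)}{n+N}+c_{n,N}\,v(g).\tag{1}
$$
Let $\beta=\operatorname{Cov}(Y,f_s)/\operatorname{Var}(f_s)$. Classical inference, PPI and oracle PPI++ have variances
$$
R_{\rm cl}=R(0),\qquad R_{\rm PPI}=R(f_s/\lambda_0),\qquad R_{++}=R(\beta f_s).
$$
If the learned correction has a limit $\Delta^\dagger$, let $g_\dagger$ be a linear combination of $f_s$ and $\Delta^\dagger$ that minimizes $v$. When $n/N\to\rho$, the optimal limiting variance in Theorem 3 of Vadlamani et al. is
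$$
V^*=\lim nR(g_\dagger)=\operatorname{Var}(Y)-\frac{\operatorname{Var}(g_\dagger)}{1+\rho}.
$$

**Cyclic cross-fitting.** Split the gold sample into three equal folds $I_1,I_2,I_3$. Following the control-variate scheme of Avramidis and Wilson (1993), fit $g_k$ on fold $I_{k+1}$ alone, with indices modulo 3 and the same rule for each fold. Set
$$
\hat\mu_{\rm cyc}=\bar Y+\frac{\lambda_0}3\sum_{k=1}^3\Big\{\frac1N\sum_j g_k(\tilde X_j)-\frac3n\sum_{i\in I_k}g_k(X_i)\Big\}.\tag{2}
$$

**Proposition 1 (Unbiasedness and variance).** *If $\mathbb EY^2<\infty$ and $\mathbb E\int g_1^2\,dP_t<\infty$, then $\mathbb E\hat\mu_{\rm cyc}=\theta$ and $\operatorname{Var}(\hat\mu_{\rm cyc})\le\mathbb ER(g_1)$.*

## 3 Certified power tuning: negative transfer protection

**Assumption 1.** For some $L\ge1$ and $\eta\in(0,\infty]$, the variables $Y-\mathbb EY$ and $f_s-\mathbb Ef_s$ have $L^{2+\eta}$ norm at most $L$, and $\operatorname{Var}(f_s)\ge L^{-2}$.

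Fix a protection level $h\ge1$. Let $J$ be the smallest odd integer with $J\ge h$, and let $b=\lfloor n/(6J)\rfloor$. Divide a fold into two halves, each containing $J$ disjoint groups of size $b$. Given a clipping level $M$ and a margin $\epsilon\le1/6$, we fit a predictor in three steps.

1. **Source weight.** On the first half, take the median of the $J$ groupwise least-squares slopes of $Y$ on $f_s$, counting an undefined slope as zero. Clip it to $[-M,M]$. If the result is within $2\epsilon$ of $0$ or of $1/\lambda_0$, round it to that value. Call the outcome $\tilde\beta$, and put $g^0=\tilde\beta f_s$.

2. **Transfer.** On the first half, fit a predictor $g^1$ by any algorithm. Let $d$ be $g^1-g^0$ clipped to $[-M,M]$.

3. **Certificate.** In group $j$ of the second half, let $\hat C_j$ be the sample covariance of $Y-g^0$ and $d$, and let $\hat V_j$ be the sample variance of $d$, both with divisor $b$. Let $\alpha_j$ be
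$$
\big(\hat C_j-\epsilon\hat V_j^{1/2}-\epsilon^2\big)/\hat V_j
$$
clipped to $[0,1]$, with $\alpha_j=0$ if $\hat V_j=0$. Output $g=g^0+\hat\alpha d$, where $\hat\alpha$ is the median of the $\alpha_j$.

Let $\hat\mu_{\rm safe}$ be the estimator (2) with this rule. We use two tunings.

- **(G)** In general, $M=1/\epsilon=\log b$.
- **(B)** For bounded data ($\eta=\infty$), fix $M\ge L^2$ and take $\epsilon=C_0/\sqrt b$, with $C_0=C_0(L,M)$ large enough.

**Theorem 1 (Finite-sample no-harm).** *Under Assumption 1 and either tuning, there are constants $b_0$ and $C$, depending only on $(L,\eta)$ and in case (B) on $M$, such that the following holds for every calibration algorithm and all $n,N,h$ with $b\ge b_0$.*

*(a) The estimator $\hat\mu_{\rm safe}$ is unbiased, and*
$$
\operatorname{Var}(\hat\mu_{\rm safe})\le\min\{R_{\rm cl},\,R_{\rm PPI},\,\mathbb ER(g^0)\}+\frac{e^{-h}}n.
$$

*(b) It also satisfies*
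$$
\operatorname{Var}(\hat\mu_{\rm safe})\le\min\{R_{++},\,\mathbb ER(g^0+d)\}+\frac{C\epsilon^2+e^{-h}}n.
$$

*(c) Fix $P_t$, use tuning (G), and let $h=o(n)$ and $n/N\to\rho<\infty$. If $\int(g^1-g_\dagger)^2dP_t\to0$ in probability, then*
$$
\sqrt n(\hat\mu_{\rm safe}-\theta)\overset D\longrightarrow N(0,V^*).
$$

**Remark 1 (Comparison with joint power tuning).** The term $\mathbb ER(g^0)$ is the variance of PPI++ with a weight drawn independently by Step 1. So, by part (a), attempting transfer adds at most $e^{-h}/n$ to that benchmark. Part (b) shows that the gain from transfer is kept. For bounded data its term $C\epsilon^2/n$ is $O(h/n^2)$.

For part (c), take $g^1=(\hat\lambda_sf_s+\hat\lambda_\Delta\hat\Delta)/\lambda_0$, the jointly tuned predictor of Vadlamani et al. The hypothesis holds whenever $\hat\Delta$ converges and the weights are consistent, as their theorem requires. Thus their limit law is compatible with harm as small as $e^{-n/\log n}$. We place the $(2+\eta)$ moment condition on $f_s$, whereas they place it on the fitted predictor.

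## 4 Nonasymptotic rates and minimax optimality under a harm constraint

We now use the Gaussian transfer model of Vadlamani et al. The source score $f_s=S$ and the features $X$ are observed in both samples, and
$$
Y=\theta+(S-\mu_s)+(X-\mu)^\top\delta+\varepsilon,
$$
where $S\sim N(\mu_s,V_s)$, $X\sim N(\mu,I_p)$ and $\varepsilon\sim N(0,\sigma^2)$ are independent. Fix $V_s>0$. Let $\mathcal G$ contain these laws for all means, all $\sigma>0$ and all $\delta\in\mathbb R^p$, sparse or not. An oracle who knows $\delta$ attains
$$
R_{\rm or}=R(S+X^\top\delta)=\frac{\sigma^2}n+\frac{V_s+\|\delta\|^2}{n+N}.
$$
Here $\beta=1$, so $R_{++}=R(f_s)=R_{\rm or}+c_{n,N}\|\delta\|^2$.

For $h\ge0$, call an estimator **$h$-safe** if, throughout $\mathcal G$,
$$
\operatorname{MSE}\le(1+e^{-h}/n)\,R_{++}.
$$
Since $R_{++}\le\min\{R_{\rm cl},R_{\rm PPI}\}$, this protects against all three baselines at once.

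**The estimator.** Fix $\tau\in(0,1/8]$ and suppose $n\ge27/\tau^2$. Put
$$
m=n-1,\qquad a=\frac{(1-3\tau)m}2,\qquad\Lambda=\frac{36}\tau,\qquad\bar s=\min\{p,\lfloor\tau m/2\rfloor-1\},
$$
$$
\gamma_k=\frac{1+\tau}a\Big\{h+2\log\Lambda+k\log\frac{e^3\Lambda p}k\Big\},\qquad0\le k\le\bar s,
$$
where the last summand is zero for $k=0$. Let $U=Y-S$. For $u\in\mathbb R^p$, let $v(u)$ and $\hat v(u)$ be the population and gold-sample variances of $U-X^\top u$.

Let $\tilde\delta$ be any estimate computed from the centered gold sample, with $k=\|\tilde\delta\|_0\le\bar s$. A lasso fit truncated to $\bar s$ coordinates is one example. Let $\hat\alpha$ be the point nearest to zero in the interval
$$
\Big\{\alpha:\ \hat v(\alpha\tilde\delta)\le e^{\gamma_k}\min_{\alpha'}\hat v(\alpha'\tilde\delta)\Big\}.\tag{3}
$$
Define $\hat\delta=\hat\alpha\tilde\delta$ and $\hat\mu_{\rm G}=\hat\mu(S+X^\top\hat\delta)$.

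**Theorem 2 (Nonasymptotic MSE bounds).**

*(a) For every such $\tilde\delta$ and every nondegenerate Gaussian law of $(S,X,Y)$, the estimator $\hat\mu_{\rm G}$ is unbiased and*
$$
\operatorname{MSE}(\hat\mu_{\rm G})\le R(f_s)+\frac{e^{-h}}n\,c_{n,N}\operatorname{Var}(U).
$$
*In particular, it is $h$-safe.*

*(b) Let $\hat v_B$ be the minimum of $\hat v$ over vectors supported in $B$. Take $\tilde\delta$ to be the least-squares fit on a set $\hat B$ minimizing $\log\hat v_B+\gamma_{|B|}$ over $|B|\le\bar s$. For every $1\le s\le\bar s$ and every law in $\mathcal G$ with $\|\delta\|_0\le s$,*
$$
\operatorname{MSE}(\hat\mu_{\rm G})\le R_{\rm or}+c_{n,N}\,\sigma^2\left[\exp\left\{\frac{2(1+9\tau)(H+h)+C_\tau s}{n-1}\right\}-1\right],
$$
*where $H=s\log(p/s)$ and $C_\tau$ depends only on $\tau$.*

No estimator, biased or not, has a better asymptotic trade-off.

**Theorem 3 (Exact minimax price of no-harm).** *Fix $\sigma^2$ and $V_s$. Let $n\to\infty$, with $N$, $h$, $1\le s\le p$ and $V_\delta\in(0,\infty]$ varying so that*
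$$
n/N=O(1),\qquad s=o(H+h),\qquad H+h=O(n),\qquad nV_\delta\to\infty.
$$
*Let $\mathcal G_s$ consist of the laws in $\mathcal G$ with noise variance $\sigma^2$, $\|\delta\|_0\le s$ and $\|\delta\|^2\le V_\delta$. Then*
$$
\inf_{\hat\theta\ h\text{-safe}}\ \sup_{\mathcal G_s}\ \{\operatorname{MSE}(\hat\theta)-R_{\rm or}\}=(1+o(1))\,c_{n,N}\min\Big\{V_\delta,\ \sigma^2\big(e^{2(H+h)/n}-1\big)\Big\}.
$$
*If $h=o(H)$, the same holds with the infimum over all estimators.*

**Remark 2 (Minimax optimality).** The theorem has three consequences.

- Protection at any level $h=o(H)$ is free, even in the constant of the calibration cost.
- If $H=o(n)$ and $V_\delta=\infty$, reducing the relative harm to $(s/p)^s/n$ asymptotically doubles that cost.
- For fixed $p$ and $V_\delta$, safety is compatible with an excess risk $o(1/n)$, uniformly over the class, exactly when $h=o(n)$. This is the range in Theorem 1(c).

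Theorems 4 and 5 of Vadlamani et al. impose no harm constraint. Their bounds differ by a constant and a logarithmic factor, and their lasso bound needs $s\log p/n$ to be small. They work on the sphere $\|\delta\|^2=V_\delta$. We use the ball because the constraint matters most for weak corrections.

## 5 Concluding Remarks

Certified weights reduce negative transfer from a polynomial to an exponentially small quantity without changing first-order efficiency. In the Gaussian model, one unit of protection $h$ costs exactly as much as one unit of model entropy.

The two guarantees come from different estimators. The general one trains each correction on a sixth of the labels, and its constants are not optimized. The exact constant is proved only for isotropic Gaussian features and uses subset selection, although the safeguard (3) is inexpensive for any sparse fit. We report no experiments.

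## A Nonasymptotic and minimax proofs for sparse calibration

### A.1 Sample and population angles

Consider two inner products on a finite-dimensional space. Suppose the ratio of their squared norms ranges over $[l,\kappa l]$, and put
$$
\Omega=\log\frac{(\kappa+1)^2}{4\kappa}.
$$
For a subspace $\mathcal V$ and a vector $y\notin\mathcal V$, let $\Theta$ and $\hat\Theta$ be the values of $\log\{\|y\|^2/\operatorname{dist}(y,\mathcal V)^2\}$ in the two inner products. The following is a form of the Wielandt inequality (Bauer and Householder, 1960).

**Lemma 1.** $|\Theta^{1/2}-\hat\Theta^{1/2}|\le\Omega^{1/2}$.

*Proof.* Let $\varphi(t)=2\log\cosh t$ and $\omega=\frac12\log\kappa$, so that $\Omega=\varphi(\omega)$. The ratio $\varphi(t)/t^2=2\int_0^1t^{-1}\tanh(tx)\,dx$ decreases on $(0,\infty)$, so $\varphi^{1/2}$ is subadditive.

We may assume $\mathcal V\ne\{0\}$. In the first inner product, normalize $y$ and choose a unit vector $z\in\mathcal V$ whose correlation $\tanh t$ with $y$ is maximal. Then $\Theta=\varphi(t)$ and $\|y+z\|^2/\|y-z\|^2=e^{2t}$. If $t\le\omega$, then $\Theta\le\Omega$.

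Otherwise, the same ratio is at least $e^{2(t-\omega)}$ in the second inner product. In that inner product,
$$
\tanh(t-\omega)\le\frac{2\langle y,z\rangle}{\|y\|^2+\|z\|^2}\le\frac{\langle y,z\rangle}{\|y\|\|z\|},
$$
so $\hat\Theta\ge\varphi(t-\omega)$. In both cases $\Theta^{1/2}\le\hat\Theta^{1/2}+\Omega^{1/2}$. Exchanging the inner products completes the proof. ∎

For $B\subseteq\{1,\dots,p\}$, let $\Omega_B$ be the value of $\Omega$ for the population and sample covariances on the span of $U$ and $(X_j)_{j\in B}$.

**Lemma 2.** *For nondegenerate Gaussian data, $|B|\le2\bar s$ and $w\ge0$,*
$$
\mathbb P(\Omega_B>w)\le\Lambda^{|B|+1}e^{-(a+1)w}.
$$

*Proof.* Since $\Omega_\emptyset=0$, assume $q=|B|+1\ge2$. After whitening, $m$ times the sample covariance is a standard $q\times q$ Wishart matrix $W$ with $m$ degrees of freedom. Let $l_1,l_q$ be its extreme eigenvalues, and put $r=(1-e^{-w})^{1/2}$. The event $\Omega_B>w$ says that $(l_1-l_q)/(l_1+l_q)>r$.

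Set $\zeta^2=\tau e^{-w}/4$. By a volume argument, the set of orthonormal pairs $(u,u')$ contains a $\zeta$-net, in the norm $\max\{\|u\|,\|u'\|\}$, of size at most $(3/\zeta)^{2q}=(\Lambda e^w)^q$. A net pair within $\zeta$ of the extreme eigenvectors satisfies
$$
Q:=u^\top Wu\ge l_1-\zeta^2(l_1-l_q),\qquad Q':=u'^\top Wu'\le l_q+\zeta^2(l_1-l_q).
$$
On our event, therefore, $(Q-Q')/(Q+Q')\ge r':=(1-2\zeta^2)r$.

For a fixed pair, $Q$ and $Q'$ are independent $\chi^2_m$ variables. Chernoff's bound with parameter $r'/\{2(1-r'^2)\}$ gives
$$
\mathbb P\{(1-r')Q-(1+r')Q'\ge0\}\le(1-r'^2)^{m/2}.
$$
Moreover, $1-r'^2\le e^{-w}(1+\tau r^2)\le e^{-(1-\tau)w}$. A union bound over the net gives $\Lambda^q\exp[-w\{(1-\tau)m/2-q\}]$. The claim follows because $q\le\tau m-1$. ∎

### A.2 Proof of Theorem 2

For linear $g$, the estimator $\hat\mu(g)$ depends only on sample means. These are independent of the centered gold sample, which determines $\hat\delta$. Hence $\hat\mu_{\rm G}$ is conditionally unbiased, and (1) gives
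$$
\operatorname{MSE}(\hat\mu_{\rm G})=\frac{\operatorname{Var}(Y)}{n+N}+c_{n,N}\,\mathbb Ev(\hat\delta).
$$
It remains to bound $\mathbb Ev(\hat\delta)$.

**Part (a).** Suppose $\tilde\delta$ has support $B$ of size $k\ge1$. Let $\alpha^*$ and $\alpha_{\rm LS}$ minimize $v(\alpha\tilde\delta)$ and $\hat v(\alpha\tilde\delta)$. Apply Lemma 1 with $\mathcal V=\operatorname{span}(X^\top\tilde\delta)$. The residual at $\alpha^*$ has $\Theta=0$, and the residual at $\alpha_{\rm LS}$ has $\hat\Theta=0$. Thus
$$
\hat v(\alpha^*\tilde\delta)\le e^{\Omega_B}\hat v(\alpha_{\rm LS}\tilde\delta),\qquad v(\alpha_{\rm LS}\tilde\delta)\le e^{\Omega_B}v(\alpha^*\tilde\delta)\le e^{\Omega_B}v(0).
$$
The weight $\hat\alpha$ lies between zero and each point of the interval (3). That interval always contains $\alpha_{\rm LS}$, so convexity gives $v(\hat\delta)\le e^{\Omega_B}v(0)$. If $\Omega_B\le\gamma_k$, it also contains $\alpha^*$, and then $v(\hat\delta)\le v(0)$. Consequently
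$$
\frac{\mathbb Ev(\hat\delta)}{v(0)}-1\le\sum_{1\le|B|\le\bar s}\mathbb E\big[(e^{\Omega_B}-1)\mathbf 1\{\Omega_B>\gamma_{|B|}\}\big].
$$

Write $a\gamma_k=(1+\tau)u_k$. By Lemma 2, a summand with $|B|=k$ is
$$
(e^{\gamma_k}-1)\mathbb P(\Omega_B>\gamma_k)+\int_{\gamma_k}^\infty e^w\,\mathbb P(\Omega_B>w)\,dw\le\frac{\Lambda^{k+1}}a(1+a\gamma_k)e^{-a\gamma_k}\le\frac{2\Lambda^{k+1}}{\tau a}e^{-u_k}.
$$
The last step uses $1+(1+\tau)u\le(2/\tau)e^{\tau u}$. Since $\binom pk\le(ep/k)^k$, the sum is at most
$$
\frac{2e^{-h}}{\tau a\Lambda}\sum_{k\ge1}e^{-2k}\le\frac{e^{-h}}{18a}\le\frac{e^{-h}}n.
$$

**Part (b).** The selection criterion is a variant of the extended BIC (Chen and Chen, 2008). Fix $A\supseteq\operatorname{supp}(\delta)$ with $|A|=s$. Put
$$
T=\hat B\cap A,\qquad F=\hat B\setminus A,\qquad f=|F|,\qquad\Omega=\Omega_{A\cup F}.
$$
The noise $U-X^\top\delta$ is uncorrelated with $X_{A\cup F}$. By (3), the optimality of $\hat B$, and Lemma 1,
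$$
\hat v(\hat\delta)\le e^{\gamma_{|\hat B|}}\hat v_{\hat B}\le e^{\gamma_s}\hat v(\delta)\le e^{\gamma_s+\Omega}\hat v_{A\cup F}.
$$
Apply Lemma 1 again, now to $U-X^\top\hat\delta$ and the span of $X_{A\cup F}$:
$$
\log\frac{v(\hat\delta)}{\sigma^2}\le\big(\sqrt{\gamma_s+\Omega}+\sqrt\Omega\big)^2\le(1+\tau)\gamma_s+\frac2\tau\Omega.\tag{4}
$$

We next control $\Omega$. The features are independent, so $U-X_T^\top\delta_T$ is uncorrelated with $X_{\hat B}$. Lemma 1 gives $\hat v_T\le e^\Omega\hat v_{\hat B}$. Comparing the criterion at $\hat B$ and at $T$ yields $\gamma_{|T|+f}-\gamma_{|T|}\le\Omega$. The derivative of $k\log(e^3\Lambda p/k)$ is $\log(e^2\Lambda p/k)$, which decreases in $k$. Therefore
$$
(1+\tau)G_f\le a\Omega,\qquad\text{where}\quad G_j:=j\log\frac{e^2\Lambda p}{s+j}.\tag{5}
$$

Now use Lemma 2 and $\binom pj\le e^s\{ep/(s+j)\}^j$. For $x\ge0$, the probability that some $F'\subseteq A^c$ with $|F'|\le\bar s$ satisfies $a\Omega_{A\cup F'}>G_{|F'|}+x$ is at most
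$$
\sum_j\binom pj\Lambda^{s+j+1}e^{-G_j-x}\le2e^s\Lambda^{s+1}e^{-x}\le\Lambda^{3s}e^{-x}.
$$
Outside this event, (5) gives $a\Omega\le a\Omega/(1+\tau)+x$, and so $a\Omega\le2x/\tau$. Thus $a\Omega$ is stochastically dominated by $(2/\tau)(3s\log\Lambda+\mathsf E)$, where $\mathsf E$ is standard exponential.

Since $n\ge27/\tau^2$ implies $\tau^2a\ge8$, exponentiating (4) gives
$$
\frac{\mathbb Ev(\hat\delta)}{\sigma^2}\le\exp\Big\{(1+\tau)\gamma_s+\frac{12s\log\Lambda+8}{\tau^2a}\Big\}.
$$
Substituting $\gamma_s$ and using $(1+\tau)^2/(1-3\tau)\le1+9\tau$ proves the claim. ∎

### A.3 Minimax lower bound

An orthogonal transformation turns the centered gold values of $(X,U)$ into a regression sample $\mathcal D=(x_i,y_i)_{i\le m}$. Its pairs are i.i.d., with $x_i\sim N(0,I_p)$ and $y_i\mid x_i\sim N(x_i^\top\delta,\sigma^2)$. For an estimator $\hat\theta$, let $\bar R(\delta,\sigma)$ be the supremum of its MSE over the means $(\theta,\mu_s,\mu)$.

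The next lemma extends the Bayes decomposition in Lemma 1 of Vadlamani et al. to all $(\delta,\sigma)$ simultaneously. It uses the Hunt–Stein averaging argument.

**Lemma 3 (Reduction to regression).** *If $\bar R$ is finite at some parameter, there is an estimator $\check\delta(\mathcal D)$ such that, for all $(\delta,\sigma)$,*
$$
\bar R(\delta,\sigma)\ge R_{\rm or}+c_{n,N}\,\mathbb E\|\check\delta-\delta\|^2.
$$

*Proof.* Let $\ell$ consist of $\bar Y$ and the pooled mean of $(S,X)$, and write $\ell=(\theta,\mu_s,\mu)+\Xi$. Let $\Gamma=(\Gamma_S,\Gamma_X)$ be the gold mean of $(S,X)$ minus its unlabeled mean. Let $\mathcal I$ consist of $\Gamma$ and the orthonormal contrasts within both samples. The data are equivalent to $(\ell,\mathcal I)$. The law of $(\Xi,\mathcal I)$ is nondegenerate Gaussian and does not depend on the means.

Write $\hat\theta=\bar Y-\phi(\ell,\mathcal I)$. For an integer $r\ge1$, let $\phi_r(\mathcal I)$ be the average of $\phi$ over $\ell\in[-r^2,r^2]^{p+2}$. Average the risk over means in $[-r^2-r,r^2+r]^{p+2}$, change variables to $\ell$, and apply Jensen's inequality. This shows that $\phi_r$ exists almost everywhere and that
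$$
\mathbb E\big[(\bar Y-\theta-\phi_r)^2\mathbf 1\{\|\Xi\|_\infty\le r\}\big]\le(1+1/r)^{p+2}\bar R(\delta,\sigma).
$$
The same inequality holds for convex combinations of $\{\phi_{r'}:r'\ge r\}$.

At a parameter where $\bar R$ is finite, the $\phi_r$ are bounded in $L^2$ of the measure $\mathbb P(\mathcal I\in\cdot\,,\|\Xi\|_\infty\le1)$. This measure is equivalent to Lebesgue measure. By weak compactness and Mazur's lemma, a sequence of such convex combinations converges almost everywhere to some $\phi_\infty$. Fatou's lemma gives $\mathbb E(\bar Y-\theta-\phi_\infty)^2\le\bar R(\delta,\sigma)$ at every parameter.

The oracle error $\bar Y-\theta-\lambda_0(\Gamma_S+\delta^\top\Gamma_X)$ depends only on the mean noise and the pooled means. It is therefore independent of $\mathcal I$, with mean zero and variance $R_{\rm or}$. Setting $\psi=\phi_\infty/\lambda_0-\Gamma_S$, we obtain
$$
\bar R(\delta,\sigma)\ge R_{\rm or}+\lambda_0^2\,\mathbb E(\psi-\delta^\top\Gamma_X)^2.
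$$
Besides $\mathcal D$, the statistic $\mathcal I$ contains $\Gamma$, the gold contrasts of $S$, and the unlabeled contrasts. These are independent of $\mathcal D$, and their law does not depend on $(\delta,\sigma)$. Also $\Gamma_X\sim N(0,\varkappa I_p)$ with $\varkappa=1/n+1/N$. Hence $\check\delta=\mathbb E[\psi\Gamma_X\mid\mathcal D]/\varkappa$ is an estimator. Bessel's inequality, applied conditionally on $\mathcal D$, gives
$$
\mathbb E(\psi-\delta^\top\Gamma_X)^2\ge\varkappa\,\mathbb E\|\check\delta-\delta\|^2.
$$
Finally, $\lambda_0^2\varkappa=c_{n,N}$. ∎

Take $\sigma=1$ and $D>0$. Draw $A$ from the uniform law $\pi$ on the $s$-subsets of $\{1,\dots,p\}$, and set $\delta=\delta_A=\sqrt{D/s}\,\mathbf 1_A$. As in Reeves et al. (2019), we compare with the null law $\mathbb Q$ that has $\delta=0$ and noise variance $1+D$.

Let $\mathcal L_{A'}$ be the likelihood ratio of $\delta_{A'}$ against $\mathbb Q$ on $\mathcal D$. The mixture likelihood ratio splits by overlap with the true support:
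$$
Z=\sum_{A'}\pi(A')\mathcal L_{A'}=\sum_{T\subseteq A}Z_T,\qquad Z_T=\sum_{A':\,A'\cap A=T}\pi(A')\mathcal L_{A'}.
$$
Put $I=\frac m2\log(1+D)$. We bound fractional moments, as is customary in random coding.

**Lemma 4.** *For $0<\nu\le1$ and $t=|T|/s$,*
$$
\mathbb E[Z_T^\nu\mid A]\le\exp\{\nu t((1+\nu)I-H)\}.
$$

*Proof.* Condition on the responses and on the design columns in $A$. If $A'\cap A=T$, integrating out the other columns turns $\mathcal L_{A'}$ into
$$
\mathcal L^T=\prod_i\frac{p(y_i\mid x_{i,T})}{p(y_i)},
$$
with densities taken under $\delta_A$. Also $\pi(A'\supseteq T)\le(s/p)^{|T|}=e^{-tH}$. Jensen's inequality gives $\mathbb E[Z_T^\nu\mid A]\le e^{-\nu tH}\,\mathbb E(\mathcal L^T)^\nu$.

If $T$ is empty, then $\mathcal L^T=1$. Otherwise $y_i$ and $x_{i,T}^\top\delta_T$ have squared correlation $r^2=tD/(1+D)$. Diagonalizing the bivariate normal density shows that the logarithm of each factor is distributed as
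$$
-\tfrac12\log(1-r^2)+\tfrac r2(G^2-G'^2),
$$
where $G,G'$ are independent standard normals. Hence
$$
\mathbb E(\mathcal L^T)^\nu=(1-r^2)^{-\nu m/2}(1-\nu^2r^2)^{-m/2}\le e^{(\nu+\nu^2)tI}.
$$
The last step uses $-\log(1-ux)\le-u\log(1-x)$ for $u\in[0,1]$, with $x=D/(1+D)$. ∎

**Proof of Theorem 3.** The hypotheses imply $s=o(n)$ and $H+h\to\infty$.

*Upper bound.* Theorem 2(a) bounds the excess risk by
$$
c_{n,N}\{V_\delta+(\sigma^2+V_\delta)/n\}=(1+o(1))\,c_{n,N}V_\delta.
$$
Because $(H+h)/n$ is bounded, Theorem 2(b) bounds it by
$$
(1+O(\tau)+o(1))\,c_{n,N}\,\sigma^2(e^{2(H+h)/n}-1).
$$
Both bounds apply to the same $h$-safe estimator, and $\tau$ is arbitrary.

*Lower bound.* Rescale so that $\sigma=1$. Fix $\xi\in(0,1/2)$, and take
$$
\nu=\xi/4,\qquad D=\min\{V_\delta,\ e^{2(1-\xi)(H+h)/m}-1\}.
$$
Then $I\le(1-\xi)(H+h)$, $D=O(1)$ and $nD\to\infty$. By Lemma 3, it suffices to show under the prior above that
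$$
\mathbb E\|\check\delta-\delta_A\|^2\ge\{(1-\xi)^2-o(1)\}D,\tag{6}
$$
and then to let $\xi\downarrow0$. Passing to subsequences leaves two cases.

*Case 1: $h>\xi H/2$.* Here $s=o(h)$ and $(1+\nu)I-H\le(1-3\xi/4)h$. Lemma 4, the subadditivity of $x^\nu$, and Markov's inequality give
$$
\mathbb P\{Z>e^{(1-\xi/2)h}\}\le2^se^{-\nu\xi h/4}\to0.
$$
Under $\mathbb Q$ we have $R_{++}=R_{\rm or}=O(c_{n,N})$, since $n/N$ and $D$ are bounded. Safety and Lemma 3 therefore force $\mathbb E_{\mathbb Q}\|\check\delta\|^2\le Ce^{-h}/n$. By a change of measure,
$$
\mathbb P\{\|\check\delta\|^2>\xi^2D\}\le o(1)+e^{(1-\xi/2)h}\,\frac{Ce^{-h}}{n\xi^2D}\to0.
$$
Since $\|\delta_A\|^2=D$, this proves (6).

*Case 2: $h\le\xi H/2$.* Here $s=o(H)$ and $(1+\nu)I-H\le-\xi H/4$. For $Z_+=\sum_{|T|\ge\xi s}Z_T$, Lemma 4 gives
$$
\mathbb EZ_+^\nu\le2^se^{-\nu\xi^2H/4}\to0.
$$
For every $x>0$ we also have $\mathbb P(Z\le x)=\mathbb E_{\mathbb Q}[Z\mathbf 1\{Z\le x\}]\le x$. So $Z_+/Z\to0$ in probability, and also in mean because it is at most one.

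This ratio is the conditional probability that a posterior draw $A'$ satisfies $|A\cap A'|\ge\xi s$. The Bayes risk is therefore
$$
D-\mathbb E\langle\delta_A,\delta_{A'}\rangle=D\{1-\mathbb E|A\cap A'|/s\}\ge(1-\xi-o(1))D,
$$
which proves (6). This case does not use safety, so the final assertion of the theorem follows as well. ∎

## B Proofs of the general no-harm results

### B.1 Proof of Proposition 1

Let $P_k$ and $\tilde P$ denote averaging over fold $k$ and over the unlabeled sample, and put $\bar g=(g_1+g_2+g_3)/3$. Then
$$
\hat\mu_{\rm cyc}-\theta=\frac13\sum_kA_k+\lambda_0(\tilde P-P_t)\bar g,\qquad A_k=(P_k-P_t)(Y-\lambda_0g_k).
$$
The last term has mean zero given the gold sample. Each $A_k$ has mean zero given the other two folds, and those two folds determine $A_{k+1}$. Thus all four terms are centered and pairwise uncorrelated, and
$$
\operatorname{Var}(\hat\mu_{\rm cyc})=\frac1{3n}\sum_k\mathbb E\operatorname{Var}_t(Y-\lambda_0g_k)+\frac{\lambda_0^2}N\,\mathbb E\operatorname{Var}_t(\bar g).
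$$
Here $\operatorname{Var}_t$ is taken with the fitted functions held fixed. By convexity of the variance and (1), this is at most $\frac13\sum_k\mathbb ER(g_k)=\mathbb ER(g_1)$. ∎

### B.2 Proof of Theorem 1

We use the median device of Nemirovski and Yudin (1983). Choose $b_0$ so that $\epsilon\le1/6$ and $M\ge L^2\ge|\beta|$. Constants $C$ below depend only on $(L,\eta)$.

**Step 1: the source weight.** The error of a groupwise slope is
$$
\widehat{\operatorname{Cov}}(Y-\beta f_s,f_s)\big/\widehat{\operatorname{Var}}(f_s).
$$
For independent centered variables and $1\le r\le2$, the inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_i\xi_i|^r\le2\sum_i\mathbb E|\xi_i|^r$. Apply it to products of centered variables, with $r=\min\{2,1+\eta/2\}$. Products of centered sample means are $O(1/b)$ in $L^1$. So the numerator and denominator are within $Cb^{1/r-1}$, in $L^1$, of $0$ and of $\operatorname{Var}(f_s)\ge L^{-2}$, respectively.

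Call a first-half group good if its slope is within $\epsilon$ of $\beta$. By Markov's inequality, a group is bad with probability at most
$$
q_1=Cb^{1/r-1}/\epsilon.
$$
If a majority of the groups are good, the clipped median is within $\epsilon$ of $\beta$. There are then two possibilities.

- It is rounded to $t\in\{0,1/\lambda_0\}$. Then $|t-\beta|\le3\epsilon\le1/2$, so $t$ is the nearer of the two values to $\beta$.
- It is not rounded. Then both values are at distance at least $\epsilon$ from $\beta$.

Since $v(tf_s)=v(\beta f_s)+(t-\beta)^2\operatorname{Var}(f_s)$, in either case
$$
v(g^0)\le\min\{v(0),\ v(f_s/\lambda_0),\ v(\beta f_s)+9L^2\epsilon^2\}.\tag{7}
$$

**Step 2: the certificate.** Condition on the first half. Let $W$ be $Y-g^0$ minus its mean, and put $C_d=\operatorname{Cov}(W,d)$ and $V_d=\operatorname{Var}(d)$. Then
$$
v_\alpha:=v(g^0+\alpha d)=v_0-2\alpha C_d+\alpha^2V_d.
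$$
Call second-half group $j$ good if
$$
E_j:=|\hat C_j-C_d|+|\hat V_j-V_d|\le\tfrac12\epsilon(V_d^{1/2}+\epsilon).
$$
With $u=|\hat V_j^{1/2}-V_d^{1/2}|$, we have $|\hat V_j-V_d|\ge\frac12u(V_d^{1/2}+u)$. So $u\le\epsilon$ in a good group. The margin $m_j=\epsilon\hat V_j^{1/2}+\epsilon^2$ then satisfies
$$
E_j\le m_j\le\epsilon V_d^{1/2}+2\epsilon^2.
$$

Consider a good group. If $\alpha_j>0$, then $\hat C_j-\alpha_j\hat V_j\ge m_j$, and hence $C_d-\alpha_jV_d\ge0$. Thus $v_\alpha$ is nonincreasing on $[0,\alpha_j]$, and $v_{\alpha_j}\le v_0$.

If $\alpha_j<1$, then $\hat C_j-\alpha_j\hat V_j\le m_j$, and hence $C_d-\alpha_jV_d\le2m_j$. With $t=1-\alpha_j$,
$$
v_{\alpha_j}-v_1=2t(C_d-\alpha_jV_d)-t^2V_d\le4\epsilon tV_d^{1/2}-t^2V_d+8\epsilon^2\le12\epsilon^2.
$$

Every good group therefore puts $\alpha_j$ in the set $\{\alpha:v_\alpha\le\min(v_0,v_1+12\epsilon^2)\}$, which is an interval by convexity. If a majority of the groups are good, the median lies there too:
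$$
v(g)\le\min\{v(g^0),\ v(g^0+d)+12\epsilon^2\}.\tag{8}
$$

**Step 3: the failure probability.** For a variable $W'$ with $|W'|\le T$, the Cauchy–Schwarz inequality gives
$$
\mathbb E|\widehat{\operatorname{Cov}}(W',d)-\operatorname{Cov}(W',d)|\le2T\sqrt{V_d/b}+T\sqrt{V_d}/b\le3T\sqrt{V_d/b}.
$$
For any integrable $W'$, the left side is at most $4M\,\mathbb E|W'|$, because $|d|\le M$. Apply the first bound to $d$ and to $W\mathbf 1\{|W|\le T\}$, and the second to $W\mathbf 1\{|W|>T\}$. By Markov's inequality, a second-half group is bad with conditional probability at most
$$
q_2=\frac{6(T+M)}{\epsilon\sqrt b}+\frac{8M}{\epsilon^2}\,\mathbb E\big[|W|\mathbf 1\{|W|>T\}\big].
$$

We always have $|\tilde\beta|\le M+1$. Hence $\|W\|_{L^{2+\eta}}\le3LM$ and $v(g)\le16L^2M^2$.

- Under (G), take $T=b^{1/4}$ and bound the expectation by $9L^2M^2/T$. Then $q_1$ and $q_2$ are at most a power of $\log b$ times a negative power of $b$.
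- Under (B), take $T=3LM$, so that the expectation vanishes. Then $q_1$ and $q_2$ are at most $CM/C_0$.

Let $q$ be the resulting deterministic bound on both probabilities. By increasing $b_0$ under (G), or $C_0$ and then $b_0$ under (B), we ensure that $64L^2M^2\sqrt q\le e^{-1}$.

Let $\mathcal E$ be the event that both halves have a majority of good groups. The first-half groups are independent, and the second-half groups are independent given the first half. Hence $\mathbb P(\mathcal E^c)\le2(2\sqrt q)^J$, and
$$
\mathbb E[v(g)\mathbf 1_{\mathcal E^c}]\le32L^2M^2(2\sqrt q)^J\le(64L^2M^2\sqrt q)^J\le e^{-h}.
$$
On $\mathcal E$, both (7) and (8) hold. Proposition 1, identity (1) and $c_{n,N}\le1/n$ now give parts (a) and (b).

**Step 4: the limit law.** Under (G) with $h=o(n)$, we have $b\to\infty$. Thus $M\to\infty$, $\epsilon\to0$ and $\mathbb P(\mathcal E)\to1$. By Step 1, $\tilde\beta\to\beta$ in probability.

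Clipping is 1-Lipschitz and its level diverges. So $d\to d_*:=g_\dagger-\beta f_s$ in $L^2(P_t)$, in probability. By (8),
$$
v(g)\le v(g_\dagger)+o_p(1).
$$
On the other hand, $g=g_\dagger-(1-\hat\alpha)d_*+o_p(1)$ in $L^2(P_t)$, and $Y-g_\dagger$ is uncorrelated with $d_*$. Therefore
$$
v(g)=v(g_\dagger)+(1-\hat\alpha)^2\operatorname{Var}(d_*)+o_p(1).
$$
Together these imply $\operatorname{Var}_t(g-g_\dagger)=o_p(1)$.

Given fold $k+1$, the variable $(\tilde P-P_k)(g_k-g_\dagger)$ has mean zero and variance $(1/N+3/n)\,o_p(1)$. Conditional Chebyshev's inequality, applied to each of the three folds, gives
$$
\hat\mu_{\rm safe}=\hat\mu(g_\dagger)+o_p(n^{-1/2}).
$$
The central limit theorem for the two independent samples, together with $nR(g_\dagger)\to V^*$, proves part (c). ∎
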